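# Cutting-Plane Search with Optimal Travel and Optimal Query Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for an unknown convex subset of the $d$-dimensional unit ball using a separation oracle, when both the number of queries and the distance traveled between them are costly. If the target contains a ball of radius $\varepsilon$, then for small $\varepsilon$ the optimal number of queries is of order $d\log(1/\varepsilon)$ and the optimal distance is of order $\sqrt d$. These two optima have so far been attained by different methods. We give one deterministic method that travels $O(\sqrt d)$ and makes at most $2.2\,d\log(1/\varepsilon)+O(d^2\log^5 2d)$ queries. Its main component makes $O(d\log^4(e/\varepsilon))$ queries with optimal travel at every accuracy. That component is built from a finite-horizon problem that weighs entropy against distance and is solved backward in closed form. A third method is within logarithmic factors of both optima for all $d$ and $\varepsilon$.

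**Index Terms:** Active learning, convex body chasing, cutting-plane methods, dynamic programming, movement costs, query complexity.

## I. Introduction

Many learning procedures propose a parameter vector, receive a linear inequality showing that it is wrong, and propose another. Learning from counterexamples [1] and first-order convex minimization [2] both have this form. Such procedures are usually judged by the number of proposals they need. When each proposal must be deployed, for example as a controller setting or a sensor position, the distance between successive proposals is a second cost.

In one dimension, Kearns, Jedynak, and Lipor [3] balance these costs by minimizing a weighted sum of exponentiated entropy and distance over finitely many stages. They solve this problem backward in closed form. The solution is cautious about distance while the feasible interval is large, and it shifts toward reducing entropy as the interval shrinks.

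We address a question about the same two costs that arises in high dimension: *can a cutting-plane method converge at the optimal rate while traveling the least possible distance?* The difficulty is that the feasible set can be wide in some directions and extremely thin in others. An informative query must be nearly central in every direction. However, a cut in a thin direction can shift the center a long way in a wide one, so a method that follows the center keeps making large moves.

We answer the question affirmatively. Our stages correspond to length scales, and finer stages weigh entropy more heavily relative to their scale. Each stage revises its plan only after its own cost-to-go has risen by a fixed amount. Coarse stages therefore move rarely, while fine stages react to the individual cuts.

## II. Problem Formulation & Related Work

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. An unknown convex set $K^*\subseteq B$ contains a ball of known radius $\varepsilon\in(0,1)$. The learner starts at $x_0=0$ and queries points $x_1,x_2,\dots$. If $x_n\in K^*$, the search ends. Otherwise, the oracle returns a unit vector $a_n$ such that

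$$K^*\subseteq H_n:=\{z:\langle a_n,z-x_n\rangle\ge0\}.$$

The costs are the number $N$ of queries and the distance $D=\sum_{n\le N}|x_n-x_{n-1}|$, both taken in the worst case. We write $L=\log(e/\varepsilon)$, and $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** The *feasible set* after $n$ cuts is $K_n=B\cap H_1\cap\dots\cap H_n$. A run with $n$ cuts is *admissible* if $K_n$ contains a ball of radius $\varepsilon$.

Every run against a valid oracle is admissible. The following bounds are classical in substance [2], [4].

**Proposition 1.** *If $\varepsilon\le1/(4\sqrt d)$, every deterministic method has worst-case costs*

$$N\ge d\Big\lfloor\log_2\frac1{2\varepsilon\sqrt d}\Big\rfloor,\qquad D\ge\frac{\sqrt d}2 .$$

*Proof.* Start with the cube $[-d^{-1/2},d^{-1/2}]^d$. Answer with $\pm e_i$, cycling through the coordinates and keeping at least half of the current side. After the stated number of queries, every side has length at least $4\varepsilon$. The central ball of radius $\varepsilon$ is then a valid target that contains no query.

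For the distance, treat the coordinates in turn. On reaching coordinate $i$, choose a sign $s_i$ with $s_i\langle x,e_i\rangle\le0$ at the current query $x$. Answer $s_ie_i$ until a query has $s_i\langle x,e_i\rangle\ge1/(2\sqrt d)$, and then pass to the next coordinate. Each coordinate forces a distance of $1/(2\sqrt d)$, and the box $\prod_is_i[1/(2\sqrt d),1/\sqrt d]$ is a valid target. ∎

### A. Related Work

The center-of-gravity method [5], [6] makes at most $1+2.2\,d\log(1/\varepsilon)$ queries, by Grünbaum's inequality [7]. It takes no account of distance. Tradeoffs between samples and distance on an interval are studied in [8] and [3].

Distance alone is the subject of nested convex body chasing [4], [9]. Argue et al. [10] obtained movement $O(d\log d)$, and Bubeck et al. [11] obtained $O(\sqrt{d\log d})$. The optimal order $\sqrt d$ was recently attained in [12], and we claim no novelty for that bound by itself. These guarantees concern movement rather than the number of cuts. Giving an optimal chaser the halfspaces $H_n$ pushed inward by $\varepsilon$ forces each step to have length at least $\varepsilon$, which yields $N=O(\sqrt d/\varepsilon)$. Movement bounds have also served as a tool for proving oracle rates in Lipschitz optimization [13].

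The closest method that controls both costs follows from the Gaussian-weighted centroid of [11]. With variance $1/(dL)$, it ends after $O(dL)$ cuts, each of which moves the centroid by $O(1/\sqrt{dL})$. Its distance bound $O(\sqrt{dL})$ diverges as $\varepsilon\to0$. To our knowledge, no earlier method combines distance $O(\sqrt d)$ with a query bound polynomial in $d$ and $\log(1/\varepsilon)$.

Several of our ingredients have precedents. The backward recursion below is that of relative-entropy control [14], and with stage-dependent weights it has the form of the Parisi recursion [15]. Postponing updates to save movement goes back at least to [16]. Section III-D combines a smoothed form of the Steiner point analysis of [11] with Shor's space dilation [17].

## III. Multistage Search

We use the following published facts. Let $\bar\Phi$ be the standard Gaussian tail function and $W_1$ the Wasserstein distance.

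- **(F1)** Marginals of log-concave functions are log-concave [18].
- **(F2)** Call $\mu$ *$\sigma$-strongly log-concave* if its density is proportional to $e^{-|z|^2/2\sigma^2-V(z)}$, where $V$ is convex and may take the value $+\infty$. Such a measure is a $\sigma$-Lipschitz image of the standard Gaussian [19]. Consequently [20], every 1-Lipschitz $\phi$ satisfies $\mathbb E_\mu e^{\lambda(\phi-\mathbb E_\mu\phi)}\le e^{\lambda^2\sigma^2/2}$. If $\mu(\phi>b)=\bar\Phi(\tau)$, then $\mu(\phi>b+\sigma r)\le\bar\Phi(\tau+r)$ for $r\ge0$. Also, $W_1(\nu,\mu)\le\sigma\sqrt{2\,\mathrm{KL}(\nu\|\mu)}$ for every $\nu$.
- **(F3)** If $\mu$ is log-concave, $u$ is affine, and $\mu(|u|\le r)\ge2/3$, then $\mathbb E_\mu e^{|u|/(Cr)}\le2$ (Borell's lemma [21]). In particular, $\mathbb E_\mu u^2\le C(\mathbb E_\mu|u|)^2$.
- **(F4)** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [7].

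Except in Section III-C, the constructions and proofs multiply all lengths by $\sqrt d$. Thus $K_0=\sqrt d\,B$, the target contains a ball of radius $\varepsilon\sqrt d$, and the desired distance is $O(d)$. The theorems are stated in the original units.

### A. Closed-Form Plan

We let each cut slide into place continuously. For $t\in[n-1,n]$, define

$$K_t=K_{n-1}\cap\{z:\langle a_n,z-x_n\rangle\ge-2\sqrt d\,(n-t)\}.$$

Our queries lie in $K_0$, so this agrees with Definition 1 at integer times.

Let the horizon $J$ be the least integer $J\ge2$ with $64^{J-1}\ge L$. For $j=1,\dots,J$, set

$$w_j=64^{-(j-1)},\qquad \sigma_j=256^{-(j-1)} .$$

Consider steering a random path $Y_0=0,Y_1,\dots,Y_J$ into $K_t$ at the cost

$$\sum_{j=1}^Jw_j\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_j\mid Y_{j-1})\,\big\|\,\mathcal N(Y_{j-1},\sigma_j^2I)\big).$$

Up to a constant, the $j$th divergence is the mean squared step length divided by $2\sigma_j^2$, minus the entropy of the step. The Gibbs variational principle solves this problem backward. Let $f_{J,t}$ equal $0$ on $K_t$ and $+\infty$ elsewhere. With $g$ standard Gaussian, the costs-to-go and optimal transitions are

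$$f_{j-1,t}(y)=-w_j\log\mathbb E\,e^{-f_{j,t}(y+\sigma_jg)/w_j},\tag{1}$$

$$P_{j,t}(dz\mid y)\ \propto\ \exp\Big(-\frac{|z-y|^2}{2\sigma_j^2}-\frac{f_{j,t}(z)}{w_j}\Big)dz.\tag{2}$$

For $s\le t$, write

$$\Delta_j(y;s,t)=f_{j-1,t}(y)-f_{j-1,s}(y)$$

for the rise in the cost of entering stage $j$ from $y$. We fix an absolute constant $\theta\in(0,1/10)$ that is small enough for Lemmas 2 and 3. All three lemmas concern admissible runs and are proved in the Appendix.

**Lemma 1.**

1. *For $0\le j<J$, the function $f_{j,t}$ is finite, nonnegative, smooth, and convex, with Hessian at most $(w_{j+1}/\sigma_{j+1}^2)I$. It is continuous and nondecreasing in $t$.*
2. *Each $P_{j,t}(\cdot\mid y)$ is $\sigma_j$-strongly log-concave. The transitions from $y$ and $y'$ have $W_1$ distance at most $|y-y'|$ and divergence at most $|y-y'|^2/\sigma_j^2$.*
3. *If $\Delta_j(y;s,t)\le\theta w_j$, then $P_{j,t}(\cdot\mid y)\le e^\theta P_{j,s}(\cdot\mid y)$, and these measures have $W_1$ distance at most $\sigma_j$.*
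4. *$f_{0,t}(0)\le13d$.*

The next lemma shows that a slightly outdated transition passes on to the following stage at most twice the true rise in cost.

**Lemma 2.** *If $j<J$ and $\Delta_j(y;s,t)\le\theta w_j$, then*

$$\int\Delta_{j+1}(z;s,t)\,P_{j,s}(dz\mid y)\le2\Delta_j(y;s,t).$$

### B. Searching with Delayed Updates

To each stage $j$, point $y$, and starting time $s$, we attach a *clock*. Set $\tau_0=s$, and let $\tau_{k+1}$ be the first time $t\geq\tau_k$ at which $\Delta_j(y;\tau_k,t)=\theta w_j$, or $\infty$ if there is none. The clock *rings* at $\tau_1,\tau_2,\dots$. It therefore rings at most $\Delta_j(y;s,t)/(\theta w_j)$ times in $(s,t]$.

The *chain at time $t$* starts from $Y_0=0$ and $T_0=0$. For $j=1,\dots,J$, take the stage-$j$ clock with point $Y_{j-1}$ and starting time $T_{j-1}$. Let $T_j$ be the largest of its times $\tau_k$ with $\tau_k\le t$, and draw

$$Y_j\sim P_{j,T_j}(\cdot\mid Y_{j-1}).$$

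Set $X(t)=\mathbb EY_J$. This is a deterministic point of $K_0$ that depends only on the sets $K_s$ with $s\le t$. By symmetry, $X(0)=0$.

> **Algorithm 1: Multistage search**
>
> For $n=1,2,\dots$:
> 1. Query $x_n=X(n-1)$, and stop if it is accepted.
> 2. Extend $K_t$ to $t\in[n-1,n]$ using the returned cut.

The law of $Y_J$ need not be log-concave, so Grünbaum's inequality does not apply to it. The following lemma takes its place.

**Lemma 3.** *Fix $t$ and $a\ne0$, and let $u(z)=\langle a,z-X(t)\rangle$. In the chain at time $t$, the random measure $\mu=P_{J,T_J}(\cdot\mid Y_{J-1})$ satisfies $\mu(u<0)>\theta$ with probability at least $c\sigma_J^2/J$.*

**Theorem 1.** *Every admissible run of Algorithm 1 has $n\le CdL^4$ cuts, and the path $x_0,\dots,x_{n+1}$ has length at most $C\sqrt d$. Hence*

$$N=O\big(d\log^4(e/\varepsilon)\big),\qquad D=O(\sqrt d).$$

*Proof.* Both bounds follow by backward induction over the stages.

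Let $X_j(y,s;t)$ be the mean of $Y_J$ when the chain at time $t$ is started from $(Y_{j-1},T_{j-1})=(y,s)$, and set $X_{J+1}(y,s;t)=y$. Let $m_{j,t}(y)=X_j(y,t;t)$ be the mean when every transition is current. Then

$$m_{j,t}(y)=\int m_{j+1,t}(z)\,P_{j,t}(dz\mid y),$$

so every $m_{j,t}$ is 1-Lipschitz by Lemma 1(2).

Fix $j,y,s,t$, and write $\Delta=\Delta_j(y;s,t)$. The stage-$j$ clock divides $[s,t]$ into pieces $[\tau_k,\tau_k']$, where $\tau_k\le t$ and $\tau_k'=\min(\tau_{k+1},t)$. There are at most $1+\Delta/(\theta w_j)$ pieces. Abbreviate $P_{j,\tau_k}(\cdot\mid y)$ to $P_k$. For $j<J$, Lemma 2 gives

$$\sum_k\int\Delta_{j+1}(z;\tau_k,\tau_k')\,P_k(dz)\le2\Delta.\tag{3}$$

*Distance.* Let $V_j(y;s,t)$ be the total variation of $r\mapsto X_j(y,s;r)$ on $[s,t]$, plus the final gap $|X_j(y,s;t)-m_{j,t}(y)|$. Thus $V_{J+1}=0$. We claim that

$$V_j(y;s,t)\le\alpha_j\Delta+\beta_j,\qquad \beta_j=\sum_{i=j}^J\sigma_i,\qquad\alpha_j=\frac{\beta_j}{\theta w_j}+2\alpha_{j+1},\tag{4}$$

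where $\alpha_{J+1}=\beta_{J+1}=0$.

For $r\in[\tau_k,\tau_{k+1})$ with $r\le t$, we have

$$X_j(y,s;r)=\int X_{j+1}(z,\tau_k;r)\,P_k(dz).$$

Follow the right side from $r=\tau_k$ through $r=\tau_k'$, and then move to $\int m_{j+1,\tau_k'}\,dP_k$. This costs at most $\int V_{j+1}(z;\tau_k,\tau_k')\,P_k(dz)$. Next move to $m_{j,\tau_k'}(y)$. By Lemma 1(3) and the Lipschitz property of $m_{j+1,\tau_k'}$, this costs at most $\sigma_j$.

The point reached is the start of the next piece. After the last piece, it is the endpoint in the definition of $V_j$. Inserting intermediate points cannot shorten a path, so the induction hypothesis and (3) give

$$V_j(y;s,t)\le2\alpha_{j+1}\Delta+\Big(1+\frac\Delta{\theta w_j}\Big)(\beta_{j+1}+\sigma_j).$$

This is (4). Since $\beta_j\le2\sigma_j$,

$$\alpha_1\le\frac2\theta\sum_{j\ge1}\Big(\frac{2\cdot64}{256}\Big)^{j-1}=\frac4\theta .$$

Lemma 1(4) now bounds the length of the path by $52d/\theta+2$. In the original units, this is $O(\sqrt d)$.

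*Number of cuts.* For an integer $i\ge s$, consider the chain at time $i$ started from $(Y_{j-1},T_{j-1})=(y,s)$. Let $q_j(y,s;i)$ be the probability that at least one of its clocks rings in $(i,i+1]$. Define

$$Z_j(y;s,t)=\sum_{i:\,[i,i+1]\subseteq[s,t]}q_j(y,s;i),\qquad q_{J+1}=Z_{J+1}=0 .$$

The intervals in which the stage-$j$ clock rings contribute at most $\Delta/(\theta w_j)$. Every other interval lies in a single piece $k$, and for it $q_j(y,s;i)=\int q_{j+1}(z,\tau_k;i)\,P_k(dz)$. Therefore

$$Z_j(y;s,t)\le\frac\Delta{\theta w_j}+\sum_k\int Z_{j+1}(z;\tau_k,\tau_k')\,P_k(dz).$$

By induction and (3), $Z_j\le\gamma_j\Delta$, where $\gamma_{J+1}=0$ and $\gamma_j=1/(\theta w_j)+2\gamma_{j+1}$. Lemma 1(4) gives

$$Z_1(0;0,n)\le Cd\,128^{J-1}.\tag{5}$$

Now apply Lemma 3 at an integer time $i<n$, with $a=a_{i+1}$. On the event in that lemma, $\mu(K_{i+1})<1-\theta$, and hence

$$\Delta_J(Y_{J-1};T_J,i+1)=-w_J\log\mu(K_{i+1})>\theta w_J.$$

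The last clock has not rung in $(T_J,i]$, so it rings in $(i,i+1]$. Thus $Z_1(0;0,n)\ge cn\sigma_J^2/J$. Combining this with (5) and $64^{J-1}\le64L$ yields

$$n\le CdJ\,(128\cdot256^2)^{J-1}\le CdJ\,(64L)^{23/6}\le CdL^4.\qquad∎$$

### C. Attaining the Optimal Query Rate

We return to the original units. Theorem 1 shows that Algorithm 1 has few stopping points as well as a short path. We can therefore run it at a moderate accuracy as a guide, and search by centroids in a small ball around each stopping point.

> **Algorithm 2: Guided centroid search**
>
> Set $\rho=(2dL)^{-3}$ and $K=B$. Start a copy of Algorithm 1, the *guide*, on the ball $2B$ with target radius $\rho$. Let $z$ denote its current point, and repeat:
> 1. If $\operatorname{dist}(z,K)\ge\rho$, give the guide the cut with direction $\Pi_K(z)-z$, where $\Pi_K$ is Euclidean projection. No query is made.
> 2. Otherwise, query the centroid of $K\cap(z+2\rho B)$. Stop if it is accepted. If it is not, intersect $K$ with the returned halfspace.

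**Theorem 2.** *For all $d\ge1$ and $\varepsilon\in(0,1)$, Algorithm 2 finds a point of $K^*$ with*

$$N\le2.2\,d\log(1/\varepsilon)+Cd^2\log^5(2d),\qquad D\le C\sqrt d .$$

*Proof.* In step 1, let $a=\Pi_K(z)-z$. For $y\in K$ and $|v|\le\rho$,

$$\langle a,y+v-z\rangle\ge|a|^2-\rho|a|\ge0.$$

Every cut given to the guide therefore preserves $K^*+\rho B\subseteq2B$, so the guide's run is admissible. By Theorem 1, it receives at most $M=Cd\log^4(2e/\rho)$ cuts and travels $O(\sqrt d)$.

Group the queries into at most $M+1$ rounds, one for each position of the guide. Consider a round with $k\ge1$ rejected queries and successive feasible sets $K^{(0)},\dots,K^{(k)}$. Because the last of these queries was made, some $p\in K^{(k-1)}$ has $|p-z|<\rho$. The diameter of $K^{(k-1)}$ is at most $2$, so

$$p+\tfrac\rho2\big(K^{(k-1)}-p\big)\subseteq K^{(k-1)}\cap(z+2\rho B).$$

Applying (F4) to the first $k-1$ queries gives

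$$(\rho/2)^d\operatorname{vol}K^{(k)}\le\operatorname{vol}\big(K^{(k-1)}\cap(z+2\rho B)\big)\le(1-1/e)^{k-1}\operatorname{vol}K^{(0)} .$$

Let $c_0=-1/\log(1-1/e)<2.19$. Take logarithms and sum over the rounds. The volume ratios telescope, and the feasible set always has volume at least $\varepsilon^d\operatorname{vol}B$. Hence

$$\begin{aligned}N&\le1+c_0d\log(1/\varepsilon)+(M+1)\big(1+c_0d\log(2/\rho)\big)\\&\le c_0d\log(1/\varepsilon)+Cd^2\log^5(2dL).\end{aligned}$$

If $L\ge C'd^2$ for a sufficiently large constant $C'$, the last term is at most $0.01\,d\log(1/\varepsilon)$. Otherwise, it is $O(d^2\log^52d)$. This proves the bound on $N$.

Each query is within $2\rho$ of the guide's current point. Thus $D\le C\sqrt d+4\rho N$, and $\rho N\le C$. ∎

### D. Intermediate Accuracies

The additive term in Theorem 2 dominates when $\log(1/\varepsilon)$ is smaller than about $d$. We now show that any conflict between the two costs is at most logarithmic in that range as well.

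We again scale lengths by $\sqrt d$. Let $\Lambda=\log(3d/\varepsilon)$. For a large absolute constant $C_0$, set

$$\bar N=\lceil C_0d\Lambda\log(2d\Lambda)\rceil,\qquad r=2\sqrt{\log(6d\bar N)},\qquad\delta=\frac1{10r},\qquad\eta=\frac\delta r .$$

> **Algorithm 3: Dilated projection search**
>
> Set $K=K_0$ and $Q=I$, and repeat:
> 1. Query $x=\mathbb E\,\Pi_K(\xi)$, where $\xi\sim\mathcal N(0,Q)$. Stop if it is accepted.
> 2. Rescale the returned direction $a$ so that $a^\top Q^{-1}a=1$.
> 3. Replace $K$ by $K'=K\cap\{z:\langle a,z-x\rangle\ge0\}$ and $Q$ by $Q'=Q+((1+\eta/2)^2-1)aa^\top$.

**Theorem 3.** *Algorithm 3 has $N=O(d\Lambda\log(2d\Lambda))$ and $D=O(\sqrt{d\log(2\Lambda)})$.*

*Proof.* Let $h_K(\xi)=\max_{z\in K}(\langle\xi,z\rangle-|z|^2/2)$. This function is convex, and its gradient $\Pi_K$ is 1-Lipschitz. The potential $F(K,Q)=\mathbb Eh_K(\xi)$ starts at most $d/2$ and is always at least $-d/2$. For one step, define the nonnegative quantities

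$$\lambda=F(K,Q)-F(K',Q),\qquad \lambda'=F(K',Q')-F(K',Q).$$

*One step.* Suppose that $F(K,Q)\le(d+1)/2$. We claim that

$$\lambda'\le\frac\lambda2+\frac1{2\bar N}.\tag{6}$$

Write $\xi=\tau a+\xi_\perp$, where $\tau=a^\top Q^{-1}\xi$ is standard Gaussian and independent of $\xi_\perp$. Let $\ell=\max_{z,z'\in K}\langle a,z-z'\rangle$. By Jensen's inequality,

$$\frac\ell{\sqrt{2\pi}}\le\mathbb E\max_{z\in K}\langle\xi,z\rangle\le F(K,Q)+\frac d2\le2d,\tag{7}$$

so $\ell\le6d$.

For fixed $\xi_\perp$, let $v(\tau)=h_K(\tau a+\xi_\perp)-\tau\langle a,x\rangle$, and define $\tilde v$ in the same way using $K'$. The derivative $u=v'$ satisfies $|u|\le\ell$. The choice of $x$ gives $\mathbb Eu_+(\tau)=\mathbb Eu_-(\tau)=:U$, where expectations include $\xi_\perp$.

The function $\tilde v$ is nondecreasing, $\ell$-Lipschitz, and at most $v$. Since $v$ is convex,

$$\begin{aligned}\tilde v((1+\eta)\tau)-\eta\ell(\tau-r)_+&\le\tilde v(\tau+\delta)\le\min_{\delta\le s\le2\delta}v(\tau+s)\\&=v(\tau)+\int_0^\delta u_+(\tau+s)\,ds-\int_0^{2\delta}u_-(\tau+s)\,ds.\end{aligned}$$

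A shift by $s$ multiplies the Gaussian density by $e^{s\tau-s^2/2}$. Consequently,

$$\mathbb Eu_+(\tau+s)\le1.2U+\ell\bar\Phi(r-\delta)\quad(0\le s\le\delta),$$

$$\mathbb Eu_-(\tau+s)\ge0.8U-\ell\bar\Phi(r)\quad(0\le s\le2\delta).$$

Let $\varphi(s)=\mathbb E\tilde v((1+s)\tau)$. The three preceding displays give

$$\varphi(\eta)\le F(K,Q)-0.4\,\delta U+\ell e^{-r^2/4}\le F(K,Q)+1/\bar N.$$

The function $\varphi$ is convex, with $\varphi(0)=F(K',Q)$ and $\varphi(\eta/2)=F(K',Q')$. This proves (6).

*Number of cuts.* By (6) and induction, $F\le(d+1)/2$ through the first $\bar N$ cuts, and $\sum(\lambda+\lambda')\le Cd$ over those cuts. After $n\le\bar N$ cuts, $\det Q=(1+\eta/2)^{2n}$. Because $K$ contains a ball of radius $\varepsilon\sqrt d$, (7) gives

$$2d\ge\varepsilon\sqrt d\;\mathbb E|\xi|\ge\varepsilon\sqrt{2d/\pi}\,(1+\eta/2)^{n/d}.$$

Thus $n\le4d\Lambda/\eta=160\,d\Lambda\log(6d\bar N)$. This is less than $\bar N$ when $C_0$ is large, so $N\le\bar N$.

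*Distance.* Let $\xi_1\sim\mathcal N(0,Q-I)$ and $\zeta\sim\mathcal N(0,Q'-Q)$ be independent. The cut and the dilation each move the mean by $|\mathbb E\nabla\psi(g)|$, with $g$ standard Gaussian and, respectively,

$$\psi(y)=\mathbb E(h_K-h_{K'})(y+\xi_1),\qquad \psi(y)=\mathbb E\big[h_{K'}(y+\xi_1+\zeta)-h_{K'}(y+\xi_1)\big].$$

In these two cases, $\mathbb E\psi(g)$ equals $\lambda$ and $\lambda'$.

In both cases $\psi\ge0$ and $\psi-|\cdot|^2/2$ is concave. Hence $|\nabla\psi|^2\le2\psi$, so $\sqrt\psi$ is 1-Lipschitz. By (F2), $\mathbb E\psi^2\le C(1+\mathbb E\psi)^2$. For a unit vector $e$ and $s>0$, Gaussian integration by parts and Cauchy–Schwarz on the event $|\langle g,e\rangle|>s$ give

$$\langle\mathbb E\nabla\psi,e\rangle=\mathbb E[\langle g,e\rangle\psi]\le s\,\mathbb E\psi+C(1+\mathbb E\psi)e^{-s^2/8}.$$

Take $s^2=8\log(\bar N/d)$ and sum over the steps. The total is $O(d\sqrt{\log(\bar N/d)})$. Since $\bar N/d\le C\Lambda^2$, rescaling completes the proof. ∎

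## IV. Comparison of Guarantees

Table I collects the bounds, with $L=\log(e/\varepsilon)$ and $\Lambda=\log(3d/\varepsilon)$.

**Table I. Worst-case number of queries and distance traveled.**

| Method | Queries | Distance |
|---|---|---|
| Gaussian centroid, following [11] | $O(dL)$ | $O(\sqrt{dL})$ |
| Optimal chaser [12], used as a black box | $O(\sqrt d/\varepsilon)$ | $O(\sqrt d)$ |
| Algorithm 1 | $O(dL^4)$ | $O(\sqrt d)$ |
| Algorithm 2 | $2.2\,d\log(1/\varepsilon)+O(d^2\log^52d)$ | $O(\sqrt d)$ |
| Algorithm 3 | $O(d\Lambda\log(2d\Lambda))$ | $O(\sqrt{d\log(2\Lambda)})$ |
| Lower bound, for $\varepsilon\le1/(4d)$ | $\Omega(dL)$ | $\Omega(\sqrt d)$ |

Algorithm 2 is optimal in both costs up to absolute constants once $\log(1/\varepsilon)\ge Cd\log^5(2d)$. Its leading query term matches the standard guarantee for the center-of-gravity method. When $\varepsilon$ is inverse polynomial in $d$, Algorithm 1 has optimal distance and makes $O(d\log^4d)$ queries.

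## V. Conclusions & Future Work

We have shown that the optimal convergence rate of cutting-plane search is compatible with the optimal order of distance traveled. The construction resembles the finite-horizon balance between entropy and distance in [3], but works on a hierarchy of length scales, each with its own update schedule.

Two questions remain open. We have not shown that the additive term in Theorem 2 can be removed, so at intermediate accuracies simultaneous optimality is established only up to logarithmic factors. Our results also concern queries and distance alone. We give no running-time guarantee, and the absolute constants in Theorems 1 and 2 are very large.

## Appendix: Proofs of Technical Results

*Proof of Lemma 1.* (1) The set $K_t$ has nonempty interior, so the Gaussian convolutions in (1) are smooth and take values in $(0,1]$. Convexity follows inductively from (F1). Monotonicity in $t$ follows from nesting, and continuity follows from dominated convergence. Differentiating (1) twice gives

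$$\nabla^2f_{j-1,t}(y)=\frac{w_j}{\sigma_j^2}\Big(I-\frac{\operatorname{Cov}P_{j,t}(\cdot\mid y)}{\sigma_j^2}\Big)\preceq\frac{w_j}{\sigma_j^2}I .$$

(2) Strong log-concavity follows from (2). Let $P,P'$ be the transitions from $y,y'$, with means $b,b'$ and $W_1$ distance $W$. By (F2) and direct calculation,

$$\frac{W^2}{\sigma_j^2}\le\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\frac{\langle y-y',b-b'\rangle}{\sigma_j^2}\le\frac{|y-y'|\,W}{\sigma_j^2}.$$

Both claims follow.

(3) Since $f_{j,t}\ge f_{j,s}$, the density ratio is at most $e^{\Delta_j(y;s,t)/w_j}\le e^\theta$. The divergence is therefore at most $\theta$, and (F2) gives $W_1\le\sigma_j\sqrt{2\theta}\le\sigma_j$.

(4) Let $z^*$ be the center of a ball of radius $\varepsilon\sqrt d$ in $K_t$. Put $U_j=z^*+r_j[-1,1]^d$, where $r_j=\sigma_{j+1}$ for $j<J$ and $r_J=\varepsilon\sigma_J$. Then $U_J\subseteq K_t$. If $|y-z^*|\le\sigma_j\sqrt d$, every point of $U_j$ is within $2\sigma_j\sqrt d$ of $y$. Hence

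$$\Pr(y+\sigma_jg\in U_j)\ge(2r_j/\sigma_j)^d(2\pi)^{-d/2}e^{-2d}\ge(r_j/\sigma_j)^de^{-3d},$$

and so

$$f_{j-1,t}(y)\le\sup_{U_j}f_{j,t}+w_jd\big(3+\log(\sigma_j/r_j)\big).$$

The condition on $y$ holds throughout $U_{j-1}$ when $j\ge2$, and at $y=0$ when $j=1$. Summing gives

$$f_{0,t}(0)\le9d\sum_{j<J}w_j+3dLw_J\le13d.\qquad∎$$

*Proof of Lemma 2.* Let $v=\Delta_{j+1}(\cdot\,;s,t)/w_j$ and $b=\Delta_j(y;s,t)/w_j\le\theta$. All expectations are under $P_{j,s}(\cdot\mid y)$. We must show that $\mathbb Ev\le2b$.

By Lemma 1(1), $v\ge0$ and $\nabla^2v\preceq(1024/\sigma_j^2)I$. A nonnegative function with Hessian at most $AI$ satisfies $|\nabla v|^2\le2Av$, as one sees by taking a gradient step of size $1/A$. Thus $\sqrt v$ is $(23/\sigma_j)$-Lipschitz.

Equations (1) and (2) give $\mathbb Ee^{-v}=e^{-b}$. Since $1-e^{-v}\ge(1-1/e)\min(v,1)$,

$$\mathbb E\min(v,1)\le1.6\,b,\qquad p:=\Pr(\sqrt v>1/2)\le6.4\,b .$$

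If $p=0$, we are done. We require $7\theta\le\bar\Phi(115)$, so that otherwise $p=\bar\Phi(\tau)$ with $\tau\ge115$. For $r\ge0$, (F2) and the inequality $\bar\Phi(\tau+x)\le e^{-\tau x}\bar\Phi(\tau)$ give

$$\Pr(\sqrt v>1/2+r)\le\bar\Phi(\tau+r/23)\le pe^{-5r}.$$

It follows that

$$\mathbb E(v-1)_+\le p\int_1^\infty2x\,e^{-5(x-1/2)}dx\le0.04\,p\le0.3\,b .$$

Adding the two contributions yields $\mathbb Ev\le2b$. ∎

*Proof of Lemma 3.* Define $S(y)=\int|u|\,dP_{J,t}(\cdot\mid y)>0$, and write $Y=Y_{J-1}$. We show that $S(Y)$ is rarely much larger than its median. A rare event then cannot offset a positive conditional mean of $u$ on its complement.

*Growth of $S$.* By Markov's inequality and (F3),

$$\int e^{|u|/(CS(y))}\,dP_{J,t}(\cdot\mid y)\le2.$$

The entropy inequality $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^\phi$ and Lemma 1(2) then give

$$S(y')\le C\big(1+|y-y'|^2/\sigma_J^2\big)S(y)\qquad\text{for all }y,y'.\tag{8}$$

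*Concentration of $Y$.* Let $M>0$ be a median of $S(Y)$, and let $\phi(y)$ be the distance from $y$ to $\{S\le M\}$. Define $\phi_{J-1}=\phi$ and

$$\phi_{j-1}(y)=\int\phi_j\,dP_{j,t}(\cdot\mid y).$$

These functions are 1-Lipschitz by Lemma 1(2).

Condition on the chain up to $Y_{j-1}$, which also determines $T_j$. By the definition of the clocks, $\Delta_j(Y_{j-1};T_j,t)\le\theta w_j$. Lemma 1(3) shows that the conditional mean of $\phi_j(Y_j)$ is within $\sigma_j$ of $\phi_{j-1}(Y_{j-1})$. Applying (F2) at each stage gives, for all real $\lambda$,

$$\mathbb Ee^{\lambda(\phi(Y)-\phi_0(0))}\le\exp\Big(|\lambda|\sum_j\sigma_j+\frac{\lambda^2}2\sum_j\sigma_j^2\Big)\le e^{2|\lambda|+\lambda^2}.$$

Since $\Pr(\phi(Y)=0)\ge1/2$, taking $\lambda=-1$ shows that $\phi_0(0)\le4$. Hence $\Pr(\phi(Y)>x)\le Ce^{-cx^2}$. Together with (8), this implies that every event $E$ of probability $p$ satisfies

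$$\mathbb E[S(Y)\mathbf 1_E]\le CM\sigma_J^{-2}\,\mathbb E[(1+\phi(Y)^2)\mathbf 1_E]\le CM\sigma_J^{-2}\,p\log(e/p).\tag{9}$$

*Comparison with $\mu$.* By Lemma 1(3), $P_{J,t}(\cdot\mid Y)\le e^\theta\mu$. Therefore $\mu(|u|\le4S(Y))\ge\frac34e^{-\theta}\ge\frac23$. Using (F3) for the upper bound,

$$\tfrac12S(Y)\le\mathbb E_\mu|u|\le CS(Y).$$

Let $E=\{\mu(u<0)>\theta\}$ and $p=\Pr(E)$. Outside $E$, Cauchy–Schwarz and (F3) give $\mathbb E_\mu u_-\le C\sqrt\theta\,\mathbb E_\mu|u|$, with $C$ independent of $\theta$. We take $\theta$ small enough that $C\sqrt\theta\le1/4$. Then, outside $E$,

$$\mathbb E_\mu u=\mathbb E_\mu|u|-2\,\mathbb E_\mu u_-\ge S(Y)/4.$$

If $p>1/4$, there is nothing to prove. Otherwise, the event $E^c\cap\{S(Y)\ge M\}$ has probability at least $1/4$. Since $X(t)=\mathbb EY_J$, (9) gives

$$0=\mathbb Eu(Y_J)\ge\frac M{16}-CM\sigma_J^{-2}\,p\log(e/p).$$

Thus $p\log(e/p)\ge c\sigma_J^2$, which implies $p\ge c\sigma_J^2/\log(e/\sigma_J)\ge c\sigma_J^2/J$. ∎
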